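# A Tensor Rank Perspective on Simulating Automata with RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons does a recurrent network need to simulate every automaton with $n$ states and $d$ letters? This question goes back to Minsky, but its classical answers treat the alphabet as fixed and ignore multiplicative interactions. We answer it for all alphabets and for all second-order RNNs, using the CP rank of the recurrent tensor to measure the amount of multiplication. A network with $N$ neurons and rank $R$, making one update per letter, can simulate all such automata if and only if
$$N^2\gtrsim n\qquad\text{and}\qquad (N+R)(N+d)\gtrsim nd,$$
up to factors $n^{o(1)}$ in $N$ and $R$. With two updates per letter, these factors are constant for polynomially large alphabets. The optimal size is therefore about $\min\{n,\sqrt{nd}\}$ for first-order RNNs and about $\sqrt n$ for second-order RNNs. On large alphabets the passage between the two is abrupt, and occurs when the rank reaches the number of states.

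| Model | Standard construction | Optimal hidden size, one update per letter |
|---|---|---|
| RNN or MIRNN, $d\le n$ | $O(d\sqrt n)$ | $\sqrt{nd}\cdot n^{\pm o(1)}$ |
| RNN or MIRNN, $d\ge n$ | $O(d\sqrt n)$ | $\Theta(n)$ |
| 2RNN, any $d\geq 2$ | $O(n)$ | $n^{1/2\pm o(1)}$ |

*Table 1: Neurons needed for automata with $n$ states and $d$ letters. Corollary 2 covers intermediate ranks.*

## 1 Introduction

Finite automata are the basic test of whether a recurrent neural network (RNN) can track a state. Minsky (1954) showed that one neuron for each pair of a state and a letter is enough. Later work reduced the dependence on the number of states from $n$ to $\sqrt n$ (Indyk, 1995; Horne & Hush, 1996). That work concerns binary inputs. In language modelling the alphabet is a large vocabulary, and in group word problems it is often as large as the set of states. The dependence on the alphabet size $d$ then matters as much as the dependence on $n$.

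Second-order RNNs (2RNNs) let each letter choose its own transition matrix, and their standard construction uses about $n$ neurons for any alphabet (Omlin & Giles, 1996). Lizaire et al. (2024) place both architectures in one family, the CPRNNs, indexed by the CP rank $R$ of the second-order weights. Rank zero gives RNNs, rank equal to the hidden size contains the multiplicative integration RNNs (MIRNNs), and large rank gives all 2RNNs. They show that the behaviour of a network on very short inputs can reveal its rank, and use this to compare the hidden trajectories that the models produce.

We apply this viewpoint to Minsky's problem, where only the accepted language is prescribed and the network may encode states in any way. Three questions arise:

- How does the optimal size of an RNN depend on the alphabet?
- How many neurons can multiplicative interactions save, and at what rank?
- Can the optimal size be reached in real time, with a single layer and one update per letter?

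The answers follow from one criterion. A CPRNN with $N$ neurons has about $(N+R)(N+d)$ parameters, and an automaton has $nd$ transitions. We show that one parameter per transition is necessary and essentially sufficient, however the budget is divided between rank and hidden size, provided that $N\ge\sqrt n$.

**Summary of contributions.** We prove the necessity of this criterion for threshold and ReLU networks with arbitrary real weights (Theorem 1). We show that $O(n)$ first-order neurons suffice in real time for every alphabet (Theorem 2). Our main result attains the whole tradeoff between rank and hidden size, within a factor $n^{o(1)}$ in real time and within a constant factor with two updates per letter (Theorem 3).

**Related work.** For binary inputs, Alon et al. (1991) proved the bounds $\Omega((n\log n)^{1/3})$ and $O(n^{3/4})$. Indyk (1995) and Horne & Hush (1996) obtained $O(\sqrt n)$ using several layers or updates per letter, with matching lower bounds under additional restrictions. For general alphabets, Svete et al. (2024) report $O(d\sqrt n)$ as the best construction and describe it as optimal. Our results show that this optimality does not extend to the dependence on $d$. The $\Omega(nd)$ bound of Svete & Cotterell (2023) concerns a different task, the reproduction of next-symbol probabilities.

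Goudreau et al. (1994) showed that first-order networks may have to split states where second-order networks do not. Ebrahimi & Memisevic (2025) observed experimentally that more CP factors let a bilinear RNN track larger automata. We know of no earlier matching bounds in terms of rank.

Several of our tools are classical. Storing a table in the weights of threshold gates goes back to Lupanov (1973). If several updates per letter are allowed, the first-order bound $O(\sqrt{nd})$ can also be derived from the way Horne & Hush use his method. Our lower bound uses the layerwise counting of Koiran & Sontag (1998) and Bartlett et al. (1998). Our real-time construction uses the Reed–Muller batch codes of Ishai et al. (2004), together with modular arithmetic of a kind familiar in threshold circuits (Siu et al., 1993). The new step is to use batch codes over several primes at once as the hidden state of a recurrence.

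## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, use $\odot$ for the entrywise product, and take logarithms in base 2. An *automaton* is a deterministic finite automaton with at most $n$ states, alphabet $[d]$ and transition function $\delta$. Throughout, $n\ge16$ and $d\ge2$. We set
$$\kappa=\lceil \log n/\log d\rceil .$$
Thus $\kappa\le\lceil\log n\rceil$, and $\kappa$ is bounded when $d\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$.

### 2.2 CP decomposition

Matrices $\mathbf A,\mathbf C\in\mathbb R^{N\times R}$ and $\mathbf B\in\mathbb R^{d\times R}$ define the $N\times d\times N$ tensor with entries $\sum_r\mathbf A_{ir}\mathbf B_{ar}\mathbf C_{jr}$. This is a CP decomposition of rank $R$. Its bilinear map is $(\mathbf h,\mathbf x)\mapsto\mathbf C(\mathbf A^\top\mathbf h\odot\mathbf B^\top\mathbf x)$. Every tensor of this shape has such a decomposition with $R\le N^2$.

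### 2.3 Models

**Definition 1 (CPRNN).** A CPRNN of hidden size $N$ and rank $R$ starts from a vector $\mathbf h^0\in\mathbb R^N$ and computes
$$\mathbf h^t=\sigma\big(\mathbf C(\mathbf A^\top\mathbf h^{t-1}\odot\mathbf B^\top\mathbf x^t)+\mathbf V\mathbf h^{t-1}+\mathbf U\mathbf x^t+\mathbf b\big).$$

This architecture originates with Sutskever et al. (2011). An RNN is the case $R=0$, and a 2RNN is the case of unrestricted $R$. The MIRNNs of Wu et al. (2016) include all RNNs, and they are CPRNNs of rank $N$ (Lizaire et al., 2024).

The activation $\sigma$ is either the threshold $\mathbb 1[z\ge0]$ or the ReLU. All results hold for both.

**Definition 2 (Recognition).** A letter $a$ is presented as the one-hot vector $\mathbf e_a$ for $\tau$ consecutive updates. The number $\tau$ is the *period*, and $\tau=1$ is called *real time*. A word is accepted if the final hidden state satisfies $\mathbf w^\top\mathbf h+w_0\ge0$, where $\mathbf w$ and $w_0$ are further parameters.

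A learned embedding of the letters can be absorbed into $\mathbf U$ and $\mathbf B$, so it is covered by this definition.

## 3 Theoretical results

We compare what a network can simulate with a numerical condition on its size.

**Definition 3.** Fix $n$ and $d$. A pair $(N,R)$ is *$\tau$-universal* if the language of every automaton is recognized with period $\tau$ by a CPRNN of hidden size at most $N$ and rank at most $R$. A pair of integers $N\ge1$, $R\ge0$ is *adequate* if
$$N^2\ge n\qquad\text{and}\qquad(N+R)(N+d)\ge nd.$$

Complete proofs of the results below are in the Appendix.

### 3.1 Necessary size: what short words reveal

With real weights, a count of parameters is not by itself a lower bound, since one weight can encode a whole automaton. The network must, however, answer correctly after only a few updates.

**Theorem 1.** *There is an absolute constant $c>0$ such that every $\tau$-universal pair of integers satisfies:*

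- $N^2\ge c\,n/(\tau\kappa)$.
- $(N+R)(N+d)\ge c\,nd/(\tau\kappa)$.

*Moreover, suppose that $R\le n^\gamma$ and that all parameters are required to be integers of magnitude at most $n^\gamma$, where $\gamma\ge1$. Then both bounds hold with $\gamma$ in place of $\tau\kappa$.*

**Sketch of proof.** We build $2^{\Omega(nd\log n)}$ automata that are distinguished by polynomially many words of length at most $2\kappa+1$. On these words, a network with $W$ parameters has only $2^{O(W\tau\kappa\log n)}$ behaviours. Describing the tensor by its entries gives the first bound. Describing it by its CP factors gives the second.

### 3.2 Sufficient size: trading hidden size for rank

The pair $(n,0)$ is adequate for every $d$. The criterion thus predicts that the size of a first-order network eventually stops growing with the alphabet. This is true even when all $n^n$ maps of the state set occur as letters.

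**Theorem 2.** *For every alphabet, the language of every automaton is recognized in real time by an RNN with at most $14n$ threshold neurons, or $21n$ ReLU neurons.*

**Sketch of proof.** The state is stored as a number, namely the sum of the labels of two active units. Each number is such a sum in many ways. For a given letter, the $n$ transitions can therefore use disjoint pairs of units. Each unit then has to recognize only one previous state, and the input weights tell it which.

The next theorem treats all adequate pairs.

**Theorem 3.** *There is a function $\Lambda=\Lambda(n)=2^{O(\sqrt{\log n\log\log n})}$, independent of $d$, such that for every adequate pair $(N,R)$:*

- *$(\Lambda N,\Lambda R)$ is $1$-universal.*
- *$(180N,120R)$ is $2$-universal.*

*In both cases the parameters can be taken to be integers of magnitude $n^{O(1)}$.*

**Sketch of proof.** We write a state as a pair $(u,v)$ and arrange the transitions in a table. A one-hot encoding of $u$ selects a row. The letter either helps to select the row, which costs rank, or shifts the address within the row, which costs neurons. As in Theorem 2, the lookup returns the next $u$ and $v$ as numbers. A second update converts them back to one-hot form, and this proves the second point.

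In real time there is no update left for the conversion. The units activated by one lookup must select the next row directly. Many transitions in a row can lead to the same $u$, and they use disjoint sets of units. We thus need many disjoint sets that all act like the one-hot vector of $u$. Copying the one-hot code would cost a polynomial factor. The following lemma reduces this to $n^{o(1)}$ by asking only for equality modulo a large integer.

**Lemma 1.** *Let $n$ be sufficiently large and let $\beta=\lceil\sqrt{\log n\log\log n}\rceil$. There are integers $P\in(n^2,n^3]$ and $\ell\le2^{O(\beta)}$ with the following property. For all $I\in[n]$ and $K\ge1$ there are sets $Z,Y$, a map $\pi:Z\to Y$, and for each $u\in[I]$ a family of $\ell$-element subsets of $Z$, called the recovery sets of $u$, such that:*

1. *$|Y|\le2^{O(\beta)}I$ and $|Z|\le2^{O(\beta)}(I+K)$.*
2. *Every $w:[I]\to\mathbb Z$ has an encoding $\widehat w:Y\to\{0,\dots,P-1\}$ satisfying*
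$$\sum_{z\in S}\widehat w(\pi(z))\equiv w(u)\pmod P$$
*for every $u$ and every recovery set $S$ of $u$.*
3. *Every list of at most $K$ elements of $[I]$, with repetitions allowed, has pairwise disjoint recovery sets.*

Each sum in the lemma has only $\ell$ terms. A single layer can therefore test a congruence modulo $P$ by trying the few possible multiples of $P$ in parallel. The map $\pi$ keeps the CP rank small, since units with the same image share their outgoing weights.

**Tightness.** Since $\kappa\le\lceil\log n\rceil$, Theorems 1 and 3 determine the real-time universal pairs within a factor $n^{o(1)}$ in each coordinate, for every alphabet. For period two they agree within constant factors when $d\ge n^\varepsilon$. They also do so for every $d$ when the rank and the integer weights are polynomially bounded.

### 3.3 Consequences for RNNs, MIRNNs and 2RNNs

We first specialize the criterion to the three standard architectures.

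**Corollary 1.** *The least hidden size that suffices for all automata in real time is:*

- *for RNNs and for MIRNNs, $\sqrt{nd}\cdot n^{\pm o(1)}$ if $d\le n$, and $\Theta(n)$ if $d\ge n$;*
- *for 2RNNs, $n^{1/2\pm o(1)}$ for every $d$.*

*With period two and $d\ge n^\varepsilon$, these sizes are $\Theta_\varepsilon(\min\{n,\sqrt{nd}\})$ and $\Theta_\varepsilon(\sqrt n)$, respectively.*

Full second-order interactions thus save a factor of about $\sqrt{\min\{n,d\}}$ in the worst-case size. The entrywise interactions of MIRNNs leave its exponent unchanged. Between these cases, the exponent depends on the rank as follows.

**Corollary 2.** *Fix $\alpha>0$ and $\rho\ge0$ with $\rho\neq1$, and let $d=\lceil n^\alpha\rceil$ and $R=\lfloor n^\rho\rfloor$. The least $N$ for which $(N,R)$ is $1$-universal is $n^{\nu+o(1)}$, where:*

- *$\nu=\max\{\tfrac12,\ \min\{1,\ \tfrac{1+\alpha}2,\ 1+\alpha-\rho\}\}$ if $\rho<1$;*
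- *$\nu=\tfrac12$ if $\rho>1$.*

For $\alpha>1/2$ the exponent jumps at $\rho=1$, from $\min\{1,\alpha\}$ to $1/2$. The jump is largest when $d\ge n$. There, a rank below a small constant times $n$ still requires $\Omega(n)$ neurons, whereas rank $n^{1+o(1)}$ allows $n^{1/2+o(1)}$.

## 4 Conclusion

Measuring multiplicative interactions by CP rank gives one answer to Minsky's problem for first-order, factorized and second-order networks. Up to a subpolynomial factor, real-time simulation requires $\sqrt n$ neurons and one parameter per transition, and nothing more.

Our results concern representation and make no claim about training. We also leave open whether the factor $\Lambda$ can be made constant. Theorem 2 shows that it can when $N\ge n$. In general, this amounts to asking whether a second update per letter can save more than a constant factor in size.

## A Proofs

The constructions use three elementary facts, Lemmas 2–4, which are proved in Section A.6.

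### A.1 Proof of Theorem 1

We use Warren's theorem (1968) in the form given by Goldberg & Jerrum (1995). If $s\ge W$, then $s$ real polynomials of degree at most $\Delta\geq1$ in $W$ variables realize at most $(8e\Delta s/W)^W$ sign vectors in $\{-1,0,1\}^s$. Repeating each polynomial $W$ times gives the bound $(8e\Delta s)^W$ for every $s\ge1$.

**Reductions.** All conclusions are immediate if $N\ge n$, so assume $N<n$. By padding with zeros, we may assume that every network has hidden size exactly $N$ and rank exactly $R$.

It is enough to treat $d\le n$. If $d>n$, restrict the networks to $n$ letters, and note that $\kappa=1$ for both alphabets. The first bound carries over unchanged. The second gives $(N+R)\,2n\ge cn^2/\tau$, and hence $(N+R)(N+d)\ge cnd/(2\tau)$. The same reasoning applies with $\gamma$ in place of $\tau$.

**A family of languages.** Let $k=\lfloor n/4\rfloor$. Choose $k$ distinct words of length $\kappa$, form their prefix tree, and contract the outgoing edge of every node with only one child. The resulting tree has $k$ leaves and at most $2k-1$ nodes. Its leaves are named by a prefix-free set of words $x_1,\dots,x_k$ of length at most $\kappa$. Let $\bar x_j$ be the reversal of $x_j$. For $f:[k]\times[d]\to[k]$, define
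$$L_f=\{x_i\,a\,\bar x_{f(i,a)}: i\in[k],\ a\in[d]\}.$$

An automaton for $L_f$ consists of two copies of the tree and a rejecting sink. It descends the first copy. From leaf $i$, the letter $a$ leads to leaf $f(i,a)$ of the second copy. It then ascends the second copy by reading the edge labels, and accepts at the root. All other transitions go to the sink. This uses at most $4k-1\le n$ states.

Since the $x_i$ are prefix-free, $x_i\,a\,\bar x_j\in L_f$ exactly when $j=f(i,a)$. The $k^{kd}$ languages are therefore distinguished by these test words. There are at most $n^3$ test words, each of length at most $2\kappa+1$.

**Counting behaviours.** For the bounds with real weights we may assume $\tau\le n$, since they are immediate otherwise. Put $T=\tau(2\kappa+1)$. Including the initial state and the readout, the number of parameters is
$$W=N^2+Nd+R(2N+d)+3N+1\le3(N+R)(N+d).$$

Partition the parameter space according to the signs of all pre-activations during the first $t$ updates, on all test words. By induction, on each part every hidden coordinate at time $t$ is a fixed polynomial of degree at most $3t+1$ in the parameters. The next update thus refines each part by the signs of at most $n^4$ polynomials of degree at most $3T+2$. A last refinement, with the same bounds, determines all readouts. It follows that
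$$k^{kd}\le\big(8e(3T+2)n^4\big)^{W(T+1)}.$$
The logarithm of the base is $O(\log n)$, while $kd\log k=\Omega(nd\log n)$. Hence $W=\Omega(nd/(\tau\kappa))$, which is the second bound.

Now use the entries of the tensor as parameters in place of its factors. There are then $N^2d+N^2+Nd+3N+1\le5N^2d$ parameters, and the same argument gives the first bound.

**Bounded integer weights.** There are at most $(2n^\gamma+1)^W$ networks, so $\gamma W=\Omega(nd)$. The tensor entries are integers of magnitude at most $Rn^{3\gamma}\le n^{4\gamma}$. Counting by entries therefore gives $\gamma N^2d=\Omega(nd)$. ∎

### A.2 Transition tables

All our constructions are *equality networks*. These follow Definition 1 with the activation $\mathbb 1[z=0]$, integer parameters and a binary initial state. We call their neurons *units*. Lemma 2 replaces each unit by two threshold neurons or three ReLU neurons, without changing the rank.

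**Layouts.** Choose $I,J$ with $IJ\ge n$, and an injection $q\mapsto(u(q),v(q))$ of the states into $[I]\times[J]$. Give each transition $(q,a)$ a row and an address in one of two ways:

| Layout | $\mathrm{row}(q,a)$ | $\mathrm{addr}(q,a)$ | Number $K$ of addresses |
|---|---|---|---|
| additive | $u(q)$ | $v(q)+J(a-1)$ | $Jd$ |
| multiplicative | $(u(q),a)$ | $v(q)$ | $J$ |

In both layouts, distinct transitions of one row have distinct addresses in $[K]$. We write $\mathrm{addr}(q,a)=v(q)+o_a$, where $o_a$ is $J(a-1)$ or $0$. We also put $M=\max\{I,K\}$.

**Allocations.** An *allocation* gives each transition a subset $S(q,a)$ of a finite set of *slots*, in such a way that the subsets within each row are pairwise disjoint.

For a slot $z$, consider the row determined by $u$ and $a$. Let $T_{z,a}(u)$ be the address of the transition in this row whose subset contains $z$, or $0$ if there is none. Then
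$$z\in S(q,a)\iff T_{z,a}(u(q))-v(q)-o_a=0.\tag{1}$$
In the additive layout, $T_{z,a}$ does not depend on $a$.

**Readout.** We always include $K$ *flag* slots. Flag $k$ belongs to $S(q,a)$ exactly when $\mathrm{addr}(q,a)=k$ and $\delta(q,a)$ is accepting. This preserves disjointness within rows. Flags have no outgoing recurrent weights, and the readout tests whether some flag is active. Initially, one flag is active if the start state is accepting, and none is active otherwise.

It therefore suffices to ensure that, after the letter $a$ is read in state $q$, the active slots are exactly $S(q,a)$.

### A.3 Proof of Theorem 2

Use the multiplicative layout with $I=1$ and $J=K=n$, and identify $q$ with $v(q)$. Besides the flags, take the slots $Z=\{\pm1,\dots,\pm3n\}$. For each letter, Lemma 3 provides disjoint pairs in $Z$, one for each transition $(q,a)$, with sum $\delta(q,a)$. These pairs and the flags form an allocation.

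Give each slot $z$ one unit, with value $h_z$ and pre-activation
$$T_{z,a}(1)-\sum_{y\in Z}y\,h_y .$$
The first term is an entry of $\mathbf U$ and the second is linear in the hidden state, so the rank is zero.

Initially, activate a pair whose sum is the start state. If the active elements of $Z$ sum to $q$, then by (1) the letter $a$ activates exactly $S(q,a)$. The active elements of $Z$ then sum to $\delta(q,a)$. By induction the network is correct. It has $7n$ units, and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

**Choice of layout.** Adequacy implies
$$\max\{N,R\}\cdot\max\{N,d\}\ge nd/4.\tag{2}$$
We distinguish three cases.

(a) Suppose $N\ge n/4$. Use the multiplicative layout with $I=1$ and $J=n$. Then $M=n\le4N$.

(b) Suppose $N<n/4$ and $R\le N$. Since $Nd<nd/4$, inequality (2) forces $N^2\ge nd/4$. In particular $d<n$. Use the additive layout with $J=\lceil\sqrt{n/d}\rceil$ and $I=\lceil n/J\rceil$. Then $M\le2\sqrt{nd}\le4N$.

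(c) Suppose $N<n/4$ and $R>N$. Inequality (2) gives $R\ge n\min\{N,d\}/(4N)$. Use the multiplicative layout with $J=N$ and $I=\lceil n/N\rceil$. Since $N^2\ge n$, we have $M=N$. Since $I\le2n/N$, we also have
$$I\min\{N,d\}\le8R.\tag{3}$$

In every case $I,J,K\le n$ and $M\le4N$.

**Period two (second bullet point).** Besides the flags, take two copies $Z_1,Z_2$ of $\{\pm1,\dots,\pm3M\}$. By Lemma 3 there is an allocation in which $S(q,a)$ consists of a pair in $Z_1$ with sum $u(\delta(q,a))$, a pair in $Z_2$ with sum $v(\delta(q,a))$, and its flag if it has one.

Use one unit $h_z$ per slot, and decoder units $f_1,\dots,f_I$ and $g_1,\dots,g_J$. Their pre-activations are
$$f_i:\ \sum_{y\in Z_1}y\,h_y-i,\qquad\qquad g_j:\ \sum_{y\in Z_2}y\,h_y-j,$$
$$h_z:\ \sum_iT_{z,a}(i)f_i-\sum_jj\,g_j-o_a+(K+1)\Big(\sum_if_i-1\Big).$$
In case (a), replace the term $T_{z,a}(1)f_1$ by $T_{z,a}(1)$.

Between letters we maintain the following invariant: the decoders are inactive, and the active slots of $Z_1$ and $Z_2$ sum to $u(q)$ and $v(q)$, where $q$ is the current state. We choose the initial hidden state accordingly.

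At the first update for a letter $a$, every slot has a negative pre-activation, and exactly the decoders $f_{u(q)}$ and $g_{v(q)}$ become active. At the second update all decoders become inactive, and by (1) the active slots are exactly $S(q,a)$. This restores the invariant.

There are at most $12M+K+I+J\le15M$ units, hence at most $180N$ neurons. In cases (a) and (b), no term multiplies the hidden state by the input, so the rank is zero. In case (c), only the $I$ units $f_i$ enter the second-order term. Lemma 4 and (3) bound the rank by $I\min\{d,15N\}\le120R$.

**Real time (first bullet point).** Theorem 2 covers case (a). It also covers bounded $n$, after enlarging the constant in $\Lambda$. We may thus assume that case (b) or (c) holds and that Lemma 1 applies.

Apply Lemma 1 to $(I,K)$ and to $(J,K)$. This gives maps $\pi_1:Z_1\to Y_1$ and $\pi_2:Z_2\to Y_2$ with the same $P$ and $\ell$. The slots are the disjoint union of $Z_1$, $Z_2$ and the flags.

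Say that a set of slots *represents* $q$ if it meets $Z_1$ in a recovery set of $u(q)$ and meets $Z_2$ in a recovery set of $v(q)$. Each row has at most $K$ transitions. Applying part 3 of the lemma to each row gives an allocation in which $S(q,a)$ represents $\delta(q,a)$.

Give each slot $z$ the units $(z,k)$ for $0\le k\le2\ell$. Let $h_z$ denote the sum of their values, which is a linear function of the hidden state. Let $\widehat T_{z,a}$ be the encoding of $T_{z,a}$ on $Y_1$, and let $\widehat\mu$ be the encoding of $v\mapsto-v$ on $Y_2$. Let $c_a\in\{0,\dots,P-1\}$ be congruent to $-o_a$ modulo $P$. On the letter $a$, unit $(z,k)$ has pre-activation $X_z-kP$, where
$$X_z=\sum_{y\in Z_1}\widehat T_{z,a}(\pi_1(y))\,h_y+\sum_{y\in Z_2}\widehat\mu(\pi_2(y))\,h_y+c_a.\tag{4}$$

*Correctness.* We maintain that $(h_z)_z$ is the indicator vector of a set representing the current state. Initially this is arranged by activating the unit $(z,0)$ for each slot $z$ of such a set.

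Suppose the invariant holds for $q$. Then $X_z$ is a sum of $2\ell+1$ integers from $\{0,\dots,P-1\}$. Together with part 2 of the lemma, this gives
$$0\le X_z<(2\ell+1)P,\qquad X_z\equiv T_{z,a}(u(q))-v(q)-o_a\pmod P.$$
The right side of the congruence has magnitude at most $K<P$. By (1), $P$ therefore divides $X_z$ exactly when $z\in S(q,a)$. In that case exactly one of the units $(z,k)$ becomes active, and otherwise none does. The new vector $(h_z)_z$ is thus the indicator of $S(q,a)$, which represents $\delta(q,a)$.

*Hidden size.* The number of units is
$$E=(2\ell+1)(|Z_1|+|Z_2|+K)\le2^{O(\beta)}N.$$

*Rank.* In case (b), $T_{z,a}$ does not depend on $a$, so we use the same encoding for all letters and (4) is first-order. In case (c), the only second-order term is the first sum in (4). The slice of the tensor belonging to a source unit $(y,k)$ is zero unless $y\in Z_1$, and it then depends only on $\pi_1(y)$. By Lemma 4 and (3), the rank is at most
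$$|Y_1|\min\{d,E\}\le2^{O(\beta)}\,I\min\{d,N\}\le2^{O(\beta)}R.$$

Lemma 2 converts the network to either activation. In all the constructions, the parameters, including the CP factors supplied by Lemma 4, are integers of magnitude $n^{O(1)}$. ∎

#### A.4.1 Proof of Lemma 1

**The primes.** Set $g=2^\beta$ and $s=\lceil2\log n/\beta\rceil$. Then
$$n^2\le g^s\le n^2g\qquad\text{and}\qquad(2s)^s=2^{O(\beta)}.$$
For large $n$, the prime number theorem provides distinct primes $p_1,\dots,p_s\in(sg,2sg]$. Put $P=\prod_ip_i$ and $\ell=\sum_i(p_i-1)$. Then $n^2<P\le n^22^{O(\beta)}\le n^3$, and $\ell\le2s^2g=2^{O(\beta)}$.

**The sets.** Let $m$ be the least positive integer with $g^m\ge I$. Then $m\le s$ and $g^m\le gI$. Choose distinct points $\mathbf c_u\in\{0,\dots,g-1\}^m$ for $u\in[I]$. With $r_i=\lceil Kp_i^{2-m}\rceil$, define
$$Y=\bigsqcup_{i=1}^s\mathbb F_{p_i}^m,\qquad Z=\bigsqcup_{i=1}^s\mathbb F_{p_i}^m\times[r_i],$$
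and let $\pi$ forget the copy index. A recovery set of $u$ is obtained by choosing, for each $i$, one punctured line
$$\{\mathbf c_u+\lambda\mathbf b:\lambda\in\mathbb F_{p_i}\setminus\{0\}\}\times\{j\},\qquad \mathbf b\in\mathbb F_{p_i}^m\setminus\{\mathbf 0\},\quad j\in[r_i],$$
and taking the union over $i$. It has $\ell$ elements.

**Part 1.** We have $|Y|\le s(2sg)^m\le s(2s)^sgI$ and $|Z|\le|Y|+Ks(2sg)^2$.

**Part 2.** Since $p_i>g$, interpolation on the grid gives a polynomial $F_i$ over $\mathbb F_{p_i}$, of degree less than $g$ in each variable, with $F_i(\mathbf c_u)=w(u)\bmod p_i$ for all $u$. Its total degree is at most $s(g-1)\le p_i-2$.

A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. Restricting $F_i$ to a line through $\mathbf c_u$ therefore gives
$$\sum_{\lambda\ne0}F_i(\mathbf c_u+\lambda\mathbf b)=-w(u)\quad\text{in }\mathbb F_{p_i}.$$

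For $y\in\mathbb F_{p_i}^m$, use the Chinese remainder theorem to define $\widehat w(y)\in\{0,\dots,P-1\}$ by
$$\widehat w(y)\equiv-F_i(y)\pmod{p_i},\qquad \widehat w(y)\equiv0\pmod{p_{i'}}\ \text{ for all } i'\ne i.$$
Sum $\widehat w\circ\pi$ over a recovery set of $u$. Modulo $p_i$, only the $i$th line contributes, and it contributes $w(u)$. The sum is thus congruent to $w(u)$ modulo every $p_i$, and hence modulo $P$.

**Part 3.** Treat each component $i$ separately, and serve the list in order. The punctured lines through a given $\mathbf c_u$, taken over all copies, are pairwise disjoint. Their number is
$$r_i\,\frac{p_i^m-1}{p_i-1}\ge r_i\,p_i^{m-1}\ge Kp_i.$$
The earlier elements of the list occupy fewer than $Kp_i$ points of this component, and each point meets at most one of these lines. Some line is therefore still free. ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bounds follow from Theorem 2 and from Theorem 3, applied to the adequate pairs $(\lceil\sqrt{nd}\rceil,0)$, $(n,0)$ and $(\lceil\sqrt n\rceil,n)$.

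The lower bound for 2RNNs is the first point of Theorem 1. RNNs and MIRNNs have rank at most $N$, so for them the second point gives $2N(N+d)\ge cnd/(\tau\kappa)$. Hence
$$N\ge\min\Big\{\sqrt{cnd/(4\tau\kappa)},\ cn/(4\tau\kappa)\Big\}.$$
The claims follow because $\kappa=O(\log n)$ always, $\kappa=1$ for $d\ge n$, and $\kappa\le\lceil1/\varepsilon\rceil$ for $d\ge n^\varepsilon$. ∎

**Corollary 2.** Here $\kappa$ is bounded, so Theorem 1 gives $N=\Omega(\sqrt n)$. If $\rho>1$, Theorem 3 applied to $(\lceil\sqrt n\rceil,n)$ gives the matching upper bound.

Let $\rho<1$. Then $Rd=o(nd)$, so Theorem 1 forces one of $Nd$, $N^2$ and $NR$ to be $\Omega(nd)$. This proves the lower bound. For the upper bound, apply Theorem 3 to the adequate pair
$$R'=\lfloor R/\Lambda\rfloor,\qquad N'=\Big\lceil\max\big\{\sqrt n,\ \min\{n,\sqrt{nd},nd/R'\}\big\}\Big\rceil,$$
where $nd/0$ is read as infinity. ∎

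### A.6 Additional lemmas

**Lemma 2.** *An equality network with $E$ units can be simulated with $2E$ threshold neurons or $3E$ ReLU neurons, with the same rank and period.*

*Proof.* For every integer $z$,
$$\mathbb 1[z=0]=\mathbb 1[z\ge0]-\mathbb 1[z-1\ge0]=\mathrm{ReLU}(z+1)-2\,\mathrm{ReLU}(z)+\mathrm{ReLU}(z-1).$$
Replace each unit by the corresponding group of neurons, copying its incoming weights and shifting its bias. The old hidden state equals $\mathbf L\mathbf h$ for a fixed integer matrix $\mathbf L$, where $\mathbf h$ is the new hidden state. Compose $\mathbf A^\top$, $\mathbf V$ and $\mathbf w^\top$ with $\mathbf L$. The number of CP factors does not change. Initialize the first neuron of each group to the old initial value and the others to zero. ∎

**Lemma 3.** *For every list $c_1,\dots,c_k\in[M]$ with $k\le M$, there are pairwise disjoint pairs in $\{\pm1,\dots,\pm3M\}$ with sums $c_1,\dots,c_k$.*

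*Proof.* Choose the pairs in order, each of the form $\{b+c_i,-b\}$ with $b\in[2M]$. Each earlier pair excludes at most two values of $b$. At most $2(M-1)$ values are excluded in total, so a choice remains. ∎

**Lemma 4.** *Suppose that the slices of an $E\times d\times E$ tensor along its first mode take at most $F$ distinct nonzero values. Then the tensor has a CP decomposition of rank at most $F\min\{d,E\}$, in which every factor entry is $0$, $1$ or an entry of the tensor.*

*Proof.* The tensor is a sum of at most $F$ outer products, each of an indicator vector with a $d\times E$ matrix. Write each matrix as a sum of rank-one matrices, one per row or one per column, whichever gives fewer terms. ∎
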